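# The Price of Arbitrary Dependence in Discriminant Analysis with Multivariate Categorical Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kernelized discriminant analysis extrapolates the distribution of the predictors to response combinations that were never observed. Bayes' rule also needs the probabilities of those combinations, which must come from a mostly empty contingency table. We determine what this costs when the dependence among the responses is unrestricted. For every finite family of known, positive class-conditional densities and every sample size $n$, the minimax excess risk of joint classification equals a *random coding gain* up to universal constant factors. This gain is the largest expected drop in Bayes risk when a table is replaced by the empirical distribution of $n$ draws from it. The rate is attained by a rule that guards against a least favorable filling of the empty cells. A second, additive comparison also covers Hamming loss. In the normal model with $p$ predictors and means linear in $d$ known features, unknown means and covariance add at most order $\{(p+d)^2/n\}^{1/3}$ once the sample is doubled. For $M$ binary responses with orthogonal additive effects of a fixed common size, we find the exact limit of the joint minimax excess risk. It falls from one to zero as $\log n$ crosses $M$ times a channel capacity.

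**KEYWORDS:** Categorical data analysis; Linear discriminant analysis; Minimax risk; Random coding; Sparse contingency tables

## 1. Introduction

Suppose that a predictor $X$ is used to classify $M$ categorical responses $Y=(Y_1,\dots,Y_M)$, with values in $\mathcal C=[c_1]\times\cdots\times[c_M]$. Discriminant analysis starts from the factorization

$$\Pr(Y=v\mid X=x)\ \propto\ \pi_v f_v(x),\qquad v\in\mathcal C. \tag{1}$$

Here $f_v$ is the density of $X$ given $Y=v$, and $\pi$ is the table of cell probabilities. When $M$ is large, most cells contain no training observation.

Jin, Zhang, and Molstad (2025) address the factor $f_v$. They model normal class means through a kernel on $\mathcal C$, so that $f_v$ can be estimated even for an empty cell. Their theorems bound the error in these means when the covariance is known. They also point out that estimating $\pi$ is a sparse contingency table problem, for which they propose a low-rank model. This leaves open whether one can classify nearly optimally under *arbitrary* dependence, and how the empty cells should then be treated.

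Existing theory for discriminant analysis concentrates on the means and discriminant vectors (Abramovich and Pensky 2019; Cai and Zhang 2019; Deng, Zhang, and Molstad 2024). The many-class bounds of Bing, Li, and Wegkamp (2026) assume comparable class probabilities and more observations than classes. Mahajan et al. (2025) extrapolate to unseen attribute combinations, but take their probabilities at test time to be known or uniform.

Classification with known densities and unknown probabilities belongs to the empirical Bayes tradition (Robbins 1956). The closest result to ours is due to Jiao, Zhang, and Nowak (2012). For two classes, they show that plugging in the empirical frequency gives excess risk of order $n^{-1/2}$. Under a margin condition with exponent $\alpha$, and with probabilities bounded away from zero, the rate is $n^{-(1+\alpha)/2}$. These rates are minimax over classes of density pairs. They do not give the risk for a specified family of densities, and they do not address empty cells.

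In this article, we determine that risk for every finite family of known positive densities. Write $R^*(q)$ for the Bayes risk under a table $q$, and $\widehat q_n$ for the empirical distribution of $n$ draws from $q$. For joint misclassification, Theorem 1 shows that

$$\inf_{\widehat h}\ \sup_{\pi}\ \{\mathrm E R(\widehat h,\pi)-R^*(\pi)\}\ \asymp\ \max_q\ \{R^*(q)-\mathrm E R^*(\widehat q_n)\}. \tag{2}$$

The constants are universal. No margin, separation or balance condition is needed, and $n$ may be far smaller than the number of cells. Theorem 2 gives an additive version that includes Hamming loss. Theorem 3 allows unknown means and covariance in a correctly specified normal kernel model. Two corollaries then show that learning the dependence can require exponentially many observations even when learning the densities requires only polynomially many.

The right side of (2) involves the error probability of Shannon's (1957) random code. To evaluate it, we use standard arguments from channel coding and resolvability (Han and Verdú 1993; Polyanskiy, Poor, and Verdú 2010). Related thresholds arise in learning mixture centers from unlabeled data (Romanov, Bendory, and Ordentlich 2022) and in memorization by diffusion models (Biroli et al. 2024). To our knowledge, the equivalence (2) and the rule attaining it are new.

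## 2. Discriminant Analysis with an Unknown Table

### 2.1. Model and Risk

Let $2\le|\mathcal C|<\infty$, and let $(f_v)_{v\in\mathcal C}$ be positive probability densities with respect to a common measure $dx$. The main example is

$$X\mid Y=v\ \sim\ \mathrm N_p\{g_*(v),\Sigma_*\}, \tag{3}$$

with $\Sigma_*$ positive definite. Normality is assumed only where stated.

We consider the *joint loss* $\mathbf 1\{h(X)\ne Y\}$ and the *Hamming loss* $M^{-1}\sum_m\mathbf 1\{h_m(X)\ne Y_m\}$. Classifiers may be randomized, and $R(h,\pi)$ denotes expected loss. The Bayes risk is $R^*(\pi)=1-A(\pi)$, where, for the two losses respectively,

$$A(b)=\int\max_v b_vf_v\,dx,\qquad A(b)=\frac1M\sum_{m=1}^M\int\max_{j\in[c_m]}\sum_{v:v_m=j}b_vf_v\,dx. \tag{4}$$

Each formula defines a convex, positively homogeneous, Lipschitz function on $\mathbb R^{\mathcal C}$.

Given $n$ independent training pairs $(x_i,y_i)$ and known densities, the minimax excess risk is

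$$\mathcal E_n=\inf_{\widehat h}\sup_\pi\{\mathrm ER(\widehat h,\pi)-R^*(\pi)\}.$$

The supremum runs over all tables. Since the $x_i$ can be simulated from the $y_i$, we may restrict attention to rules trained on the labels alone.

Throughout, $c$ and $C$ are positive universal constants whose values may change. We write $e_v$ for a coordinate vector and $|b|=\sum_vb_v$. The notation $\mathrm{Poi}(b)$ means a vector of independent Poisson counts with mean $b$.

### 2.2. Considerations for Empty Cells

Empirical frequencies, add-constant smoothing and the estimator of Good (1953) each give all empty cells the same probability. The resulting plug-in rules can fail completely on an easy problem.

To see this, take (3) with identity covariance, two responses with additive effects, and joint loss. Let $\Delta\to\infty$. The first response has at least $n\Delta$ categories, separated so widely that it can be recovered with vanishing error. The second has a baseline category and $\lfloor e^{\Delta^2/4}\rfloor$ others, each of which shifts its own coordinate of $X$ by $\Delta$.

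The largest noise variable in these coordinates is $\{2^{-1/2}+o_P(1)\}\Delta$. Thresholding at $0.85\Delta$ therefore has vanishing error in every cell, and $\mathcal E_n\to0$.

Now let $\pi$ be uniform on the baseline cells. With probability tending to one, the first category of the test observation is new and some noise coordinate exceeds $\Delta/2$. On that event, a plug-in rule with equal probabilities on the empty cells does not select the true cell. Its excess risk tends to one. Thus the treatment of empty cells must depend on the geometry of the densities.

### 2.3. The Random Coding Gain

Define

$$\gamma_n(q)=\mathrm EA(\widehat q_n)-A(q),\qquad \Gamma_n=\max_q\gamma_n(q). \tag{5}$$

Think of the $n$ draws from $q$ as a codebook from which the true response is selected. Then $\gamma_n(q)$ is the accuracy gained by being shown the codebook. The definition involves only Bayes risks, with no optimization over learning rules.

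By Jensen's inequality, $\gamma_n(q)$ is nonnegative and nonincreasing in $n$. Also $\Gamma_1=\max_qR^*(q)>0$, and Lemma S.1 implies that $\Gamma_n>0$ for every $n$.

## 3. Estimation

This section constructs a rule for joint loss and known densities.

### 3.1. Least Favorable Filling of the Table

For a vector of counts $N'$, put

$$s'(x)=\max_vN'_vf_v(x),\qquad \widetilde f_v(x)=f_v(x)\mathbf 1\{f_v(x)>s'(x)\}.$$

Thus $\widetilde f_v(x)>0$ exactly when $v$ is empty and one observation would put it strictly in the lead at $x$.

A *default* is a pair of measurable functions $(u,\tau)$, with $u(x)\in\mathcal C\cup\{\varnothing\}$ and $0\le\tau(x)\le\max_vf_v(x)$. The value $u(x)=v$ overrides the counts in favor of $v$, and $u(x)=\varnothing$ defers to them. Against pseudo-counts $a$ in $\mathcal A=\{a\in[0,1]^{\mathcal C}:|a|\le n\}$, a default has cost

$$\mathcal L(u,\tau;a)=\int\Big\{s'\mathbf 1(u\ne\varnothing)+\tau+\sum_{v\ne u}a_v(\widetilde f_v-\tau)_+\Big\}dx. \tag{6}$$

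The first term charges for overriding the data. Because $a_v\le1$, the other two terms together are at least $\max_{v\ne u}a_v\widetilde f_v$, the largest score among the eligible empty cells that are passed over.

For each $N'$, fix a finite mixture of defaults that minimizes $\max_{a\in\mathcal A}\mathrm E\mathcal L(u,\tau;a)$ to within $\Gamma_n$. This is a bilinear zero-sum game, in which the maximizing player fills the empty cells.

### 3.2. The Classification Rule

Draw $T\sim\mathrm{Poi}(n/2)$, conditioned on $T\le n$. Let $N$ count the first $T$ training labels. To classify $x$:

1. Let $\widehat v$ maximize $N_vf_v(x)$, breaking ties by a fixed ordering.
2. Draw independent $N'_v\sim\mathrm{Bin}(N_v,1/2)$, conditioned on $N'_{\widehat v}\ge N_{\widehat v}/2$.
3. Draw a default $(u,\tau)$ from the mixture for $N'$. Predict $u(x)$ if $u(x)\ne\varnothing$, and predict $\widehat v$ otherwise.

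Step 2 withholds about half of the observations from the default. The conditioning ensures that this does not hide the leading cell.

## 4. Theoretical Properties

Our main result holds for each family of densities separately.

***Theorem 1* (Minimax excess risk of joint classification).** *There are universal constants $c,C>0$ such that, under joint loss, for every finite family of known positive densities and every $n\ge1$,*

$$c\,\Gamma_n\ \le\ \mathcal E_n\ \le\ C\,\Gamma_n.$$

*The rule of Section 3 attains the upper bound. The lower bound also holds under Hamming loss.*

The comparison is multiplicative, so it remains informative however small the risk is. With two classes, $\Gamma_n$ is the uniform error of the $n$th Bernstein polynomial of the Bayes risk curve. That error is equivalent to a weighted second modulus of smoothness (Totik 1994). Even in this case, Theorem 1 gives the minimax rate for each individual pair of densities, including the effect of class probabilities near zero.

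The next result removes the constant factors, at the cost of an additive error and a change in sample size.

***Theorem 2* (Additive comparison for both losses).** *Under either loss, for every finite family of known positive densities and all positive integers $k,n,K$,*

$$\Gamma_K-\frac nK\ \le\ \mathcal E_n\ \le\ \Gamma_k+6\Big(\frac kn\Big)^{1/4}.$$

*Moreover, $\mathcal E_n\le22\,\Gamma_n^{1/5}$.*

Together, the two theorems show that along any sequence of problems, under either loss, consistency uniformly over the dependence is possible if and only if $\Gamma_n\to0$.

We now let the densities be unknown.

***Theorem 3* (Unknown means and covariance).** *Suppose (3) holds with $g_*(v)=B_*^\top\phi(v)$ for a known feature map $\phi:\mathcal C\to\mathbb R^d$. For either loss, there is a rule based on $2n$ observations, using no knowledge of $(B_*,\Sigma_*,\pi)$, such that for all values of these parameters,*

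$$\mathrm ER(\widehat h,\pi)-R^*(\pi)\ \le\ \mathcal E_n+C\Big\{\frac{(p+d)^2}{n}\Big\}^{1/3}.$$

*Here $\mathcal E_n$ is computed at the true densities.*

No rule has worst-case excess risk over $\pi$ below $\mathcal E_{2n}$. Under joint loss, $\mathcal E_{2n}\asymp\mathcal E_n$ by Theorem 1 and Lemma S.1. For the Hamming kernel one can take $d\le1+\sum_mc_m$. For the pair- and triple-agreement kernels, $d$ is polynomial in $\sum_m c_m$. Any superpolynomial sample requirement in these models is therefore due to the table.

The motivation for a kernel is that similar combinations have similar means. We use a weak form of this idea. Distances between means are measured in the Mahalanobis norm $\|\Sigma_*^{-1/2}\cdot\|_2$.

***Assumption 1.*** Model (3) holds, and for each $v$ there is a $v'\ne v$ whose mean is within distance $D$ of $g_*(v)$.

Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover the means. Define

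$$\mathsf S_n=\max_{v^1,\dots,v^n\in\mathcal C}\frac1n\int\max_if_{v^i}\,dx,\qquad \kappa=\inf_{r\ge0}\{r^2+\log\mathcal N(r)\}.$$

The first quantity is the best probability of correct decoding with $n$ equally likely messages. The second is a familiar entropy-radius tradeoff (Yang and Barron 1999).

***Corollary 1* (Similar means).** *Under Assumption 1 and joint loss, with known densities,*

$$c\,\Phi\{\Phi^{-1}(\mathsf S_n/2)-D\}\ \le\ \mathcal E_n\ \le\ 4\,\mathsf S_n^{1/2},$$

*where $\Phi$ is the standard normal distribution function. The empirical-frequency plug-in rule satisfies the upper bound. Furthermore,*

$$1-ne^{-\kappa/16}\ \le\ \mathsf S_n\ \le\ (e^\kappa/n)^{1/2}.$$

For bounded $D$ and large $\kappa$, the logarithm of the sample size needed for a small fixed excess risk is thus of order $\kappa$. Low dimension helps. If the means lie in an $s$-dimensional ball of radius $B$, then $\kappa\le1+s\log(1+2B)$, whatever $M$ is.

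Corollary 1 also limits what extrapolation can achieve. With known densities and bounded $D$, if any rule is uniformly consistent, then so is a rule that never predicts an unseen combination.

Finally, we obtain exact limits in a Hamming-kernel model. Let the responses be binary, and suppose that

$$g_*(v)=\eta+\sum_{m=1}^Mv_m\delta_m,\qquad \delta_m^\top\Sigma_*^{-1}\delta_{m'}=\Delta^2\mathbf 1(m=m'). \tag{7}$$

Let $I$ and $V$ be the mean and variance of $\iota=\log2-\log(1+e^{\Delta Z-\Delta^2/2})$, where $Z\sim\mathrm N(0,1)$. The number $I$ is the capacity of the binary-input Gaussian channel.

***Corollary 2* (Sharp thresholds).** *Assume (3) and (7), with known densities, and let $M\to\infty$.*

*(i) Fix $\Delta>0$ and suppose $(\log n-MI)/\sqrt{MV}\to z\in[-\infty,\infty]$. Under joint loss, $\mathcal E_n\to\Phi(-z)$. Under Hamming loss, $\mathcal E_n\to\Phi(-\Delta/2)$ if $z=-\infty$, and $\mathcal E_n\to0$ if $z=\infty$.*

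*(ii) Suppose $\Delta\to\infty$, $M\Phi(-\Delta/2)\to\zeta\in[0,\infty]$, and $n\le2^{(1-\epsilon)M}$ for a fixed $\epsilon>0$. Under joint loss, $\mathcal E_n\to1-e^{-\zeta}$.*

By Theorem 3, these limits can be attained with unknown means and covariance whenever $(p+M)^2/n\to0$.

When $z=-\infty$, every rule has a table on which it is almost always wrong while Bayes' rule is almost always right. A stronger signal at first *increases* the required sample size, because it makes more complicated dependence useful. The requirement reaches $2^{\{1-o(1)\}M}$. It then disappears as $\Delta^2$ passes approximately $8\log M$, beyond which the responses can be classified separately.

## 5. Discussion

With known densities, the worst-case cost of unrestricted dependence in joint classification is given, up to constants, by the single quantity $\Gamma_n$. A kernel on the means does not remove this cost. When $\Gamma_n$ is large, restrictions on the table, such as the low-rank model of Jin, Zhang, and Molstad (2025), are necessary for uniform guarantees.

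The results have three limitations. We prove the constant-factor upper bound only for joint loss, and do not know whether it holds for Hamming loss. Our rules optimize over all cells, so we make no claim of computational efficiency. Finally, Theorem 3 does not exploit sparsity and is informative only when $n\gg(p+d)^2$. We have not tried to optimize the universal constants.

## Supplementary Materials

### S.1. Preliminaries

For a classifier $h$, let $r_v(h)$ be one minus its expected loss given $Y=v$. The vectors $r(h)$ form a bounded convex set, and $A(b)=\sup_h\langle r(h),b\rangle$.

A learning rule selects one such vector for each of finitely many label sequences. Its excess risk is affine in that selection. After passing to the closure, the minimax theorem (Sion 1958) gives

$$\mathcal E_n=\sup\mathrm E\{A(\pi)-A(\bar\pi)\},\qquad\bar\pi=\mathrm E(\pi\mid y_1,\dots,y_n), \tag{S.1}$$

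where the supremum is over finitely supported priors on $\pi$. In particular, $\mathcal E_n\le\Gamma_1$.

For $b\ge0$ and $L\sim\mathrm{Poi}(b)$, let $G(b)=\mathrm EA(L)-A(b)$. For $b\neq 0$, conditioning on $J=|L|$ gives $G(b)=\mathrm E\{J\gamma_J(b/|b|)\}$, where $J=0$ contributes zero. We will repeatedly use the inequality $\min(1,t)\le2(1-e^{-t})$ for $t\ge0$.

***Lemma S.1.*** *Under either loss, $t\Gamma_t\le14n\Gamma_n$ for integers $1\le t\le n$. Consequently, $G(b)\le(14n+|b|)\Gamma_n$ for all $b\ge0$.*

*Proof.* Starting from $q$, replace the current table by the empirical distribution of $n$ draws from it. Do this $k$ times, and call the result $q^{(k)}$. Then $\mathrm EA(q^{(k)})-A(q)\le k\Gamma_n$.

We can write $q^{(k)}=\sum_{i=1}^nw_ie_{y_i}$, where the $y_i$ are the first-round draws and the weights are independent of them. We count the nonzero weights by tracing ancestors, as in the Wright–Fisher model (Kingman 1982). Their number is $D_k$, where $D_1=n$ and $D_{j+1}$ is the number of boxes occupied when $D_j$ balls are thrown uniformly into $n$ boxes. For $d\le n$,

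$$\mathrm E(D_{j+1}\mid D_j=d)\le d-\binom d2\frac1n+\binom d3\frac1{n^2}\le d-\frac{d(d-1)}{3n}.$$

Hence $z_j=\mathrm ED_j-1$ satisfies $z_{j+1}\le z_j-z_j^2/(3n)$, which gives $z_k\le3n/k$. Take $k=\lceil6n/t\rceil\le7n/t$. Markov's inequality yields $\Pr(D_k\le t)\ge1/2$.

Given the weights, Jensen's inequality always gives $\mathrm E\{A(q^{(k)})\mid w\}\ge A(q)$. If $D_k\le t$, average over the permutations of $t$ indices that contain the support of $w$. This improves the lower bound to $\mathrm EA(\widehat q_t)$. Thus $\gamma_t(q)/2\le k\Gamma_n$, which proves the first claim.

For the second claim, $J\Gamma_J$ is at most $14n\Gamma_n$ when $J\le n$, and at most $J\Gamma_n$ otherwise. ∎

### S.2. Proof of the Lower Bound in Theorem 1

The argument applies to both losses.

*The prior.* Put $\lambda=e^{-5}$ and $\alpha=K_0n$, where $K_0$ is a large universal integer. Let $q$ attain $\Gamma_{2\alpha}$. Take a Poisson process of atoms $(v^i,w_i)\in\mathcal C\times(0,\infty)$ with intensity $\alpha q\otimes e^{-w}dw$, and set $\xi=\sum_iw_ie_{v^i}$.

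Let $J\sim\mathrm{Poi}(\alpha)$ be the number of atoms. Then $\mathrm E\{J\mathbf 1(J\le2\alpha)\}=\alpha\Pr(J<2\alpha)\ge\alpha/2$. By Jensen's inequality over the weights and Lemma S.1,

$$H:=\mathrm EA(\xi)-A(\alpha q)\ \ge\ \mathrm E\{J\gamma_J(q)\}\ \ge\ \frac\alpha2\Gamma_{2\alpha}\ \ge\ \frac{n\Gamma_n}{56}. \tag{S.2}$$

*The data recover at most half of $H$.* Let each atom independently emit $\mathrm{Poi}(\lambda w_i)$ copies of its label. For $k\ge1$, let $L_k$ count, by cell, the atoms that emit exactly $k$ copies. Reveal all the $L_k$ to the learner.

The $L_k$ are independent $\mathrm{Poi}(\alpha\rho_kq)$ vectors, with $\rho_k=\lambda^k/(1+\lambda)^{k+1}$. An atom that emits $k$ copies has conditional mean weight $\omega_k=(k+1)/(1+\lambda)$. Therefore

$$\bar\xi:=\mathrm E(\xi\mid L_1,L_2,\dots)=\alpha q+\sum_{k\ge1}\omega_k(L_k-\mathrm EL_k).$$

For nonnegative sequences $t$ of at most linear growth, define

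$$\Psi(t)=\mathrm EA\Big\{\alpha q+\sum_kt_k(L_k-\mathrm EL_k)\Big\}-A(\alpha q).$$

The series converges in $L^1$, the function $\Psi$ is convex, and $\Psi(0)=0$. By independence and Jensen's inequality, $\Psi$ is minimized in each coordinate at zero. It is therefore nondecreasing in each coordinate.

Since $\rho_k\le e^{-5k}\le e^{-2k-2}(1-e^{-2})$, there are disjoint intervals $I_k\subset[2k+2,2k+4)$ with $\int_{I_k}e^{-w}dw=\rho_k$. The mean weight $\omega'_k$ in $I_k$ is at least $2\omega_k$. The cell counts of atoms with weights in $I_1,I_2,\dots$ have the same joint law as $L_1,L_2,\dots$. Conditioning $\xi$ on these counts gives $\Psi(\omega')\le H$. Hence $\Psi(\omega)\le\Psi(\omega'/2)\le H/2$, that is,

$$\mathrm EA(\xi)-\mathrm EA(\bar\xi)\ge H/2. \tag{S.3}$$

*Reduction to $n$ observations.* Take any rule with worst-case excess risk $\varepsilon$. Let $T$ be the number of emitted labels. Given $\xi$ and $T\ge1$, these labels in random order are independent draws from $\xi/|\xi|$.

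If $T\ge n$, apply the rule to the first $n$ labels. Otherwise use Bayes' classifier for $q$. Call the result $h$. It depends only on the revealed counts and on independent randomization, so $\mathrm E\langle r(h),\xi\rangle\le\mathrm EA(\bar\xi)$.

Given the weights and the numbers of copies, the labels of the atoms are independent draws from $q$. Using $A(\xi)\le|\xi|$ and $R^*(q)\le\Gamma_1$ on the event $T<n$, we obtain from (S.3)

$$H/2\le\alpha\varepsilon+\Gamma_1\mathrm E\{|\xi|\mathbf 1(T<n)\}.$$

Given $\xi$, we have $T\sim\mathrm{Poi}(\lambda|\xi|)$. Also, $T$ is at least the number of emitting atoms, which is Poisson with mean $\alpha\lambda/(1+\lambda)$. Thus

$$\mathrm E\{|\xi|\mathbf 1(T<n)\}=\lambda^{-1}\mathrm E\{T\mathbf 1(T\le n)\}\le\lambda^{-1}ne^n\,\mathrm Ee^{-T}\le\lambda^{-1}ne^{n-\alpha\lambda/2}.$$

Choose $K_0$ so that the last expression is at most $1/(14\cdot224)$ for all $n\ge1$. Since $\Gamma_1\le14n\Gamma_n$, (S.2) gives $\varepsilon\ge\Gamma_n/(224K_0)$. ∎

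### S.3. Proof of the Upper Bound in Theorem 1

The loss is now joint. We suppress the argument $x$ of the densities. Write $G(b)=\int\psi(b)\,dx$, where $\psi(b)=\mathrm E\max_vL_vf_v-\max_vb_vf_v$ and $L\sim\mathrm{Poi}(b)$. If $w$ maximizes $b_vf_v$, then

$$\psi(b)=\mathrm E\Big(\max_{v\ne w}L_vf_v-L_wf_w\Big)_+\ \ge\ e^{-b_w}\,\mathrm E\max_{v\ne w}L_vf_v. \tag{S.4}$$

We will bound each part of the excess risk at $x$ by $\psi(b)$, for vectors $b$ that do not depend on $x$. Lemma S.1 then controls the integrals.

***Lemma S.2.*** *Let $\theta\ge0$, $N\sim\mathrm{Poi}(\theta)$ and $W/16\sim\mathrm{Poi}(\theta/16)$ be scalars. For every $t\ge0$,*

$$\Pr(2N-\theta>t)\le C\Pr(W>t),\qquad\Pr(2N-\theta\le t)\le C\Pr(W\le t).$$

*Proof.* First let $\theta\le1$. The second inequality follows from $\Pr(W=0)\ge e^{-1/16}$. For the first, let $j\ge1$ be the least integer with $2j-\theta>t$, and put $i=\lceil j/8\rceil$. Then $16i>t$ and

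$$\Pr(N\ge j)\le\frac{\theta^j}{j!}\le\frac{C\theta^i}{16^i\,i!}\le C\Pr(W=16i).$$

Now let $\theta>1$, and put $Q(y)=y\log(y/\theta)-y+\theta$. Stirling's formula gives, with universal constants,

$$\Pr(N=j)\asymp\frac{e^{-Q(j)}}{\sqrt{j+1}},\qquad\Pr(W=16i)\asymp\frac{e^{-Q(16i)/16}}{\sqrt{i+1}}. \tag{S.5}$$

The ratio $Q(\theta+d)/d^2=\int_0^1(1-s)(\theta+sd)^{-1}ds$ decreases in $d$. It equals $1/\theta$ at $d=-\theta$ and $1/(2\theta)$ at $d=0$.

For an integer $j>\theta/2$, obtain $i(j)$ by rounding $(2j-\theta)/16$ up if $j>\theta$, and down otherwise. Then $0\le i(j)\le j$, and each of the two branches is at most eight-to-one. With $d=|j-\theta|$, the point $16i(j)$ lies on the same side of $\theta$ as $j$, at distance at most $2d+16$. Consequently,

$$Q\{16i(j)\}\le\begin{cases}\max\{Q(\theta+4d),\,Q(\theta+32)\},&j>\theta,\\ (2d+16)^2/\theta,&j\le\theta.\end{cases}$$

Both bounds are at most $16Q(j)+512$. By (S.5), $\Pr(N=j)\le C\Pr\{W=16i(j)\}$.

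Summing over $j$ proves the first inequality for $t\ge\theta$. It also proves the second for $t\le\theta$, because the omitted values satisfy $\Pr(N\le\theta/2)\le e^{-\theta/8}\le\Pr(W=0)$.

Finally, summing (S.5) over $|j-\theta|\le\sqrt\theta$ shows that $\Pr(N>\theta)$ and $\Pr(N\le\theta)$ are both at least $c$. The case $t=\theta$ gives the same conclusion for $W$. For the remaining values of $t$, the probabilities on the right sides are therefore at least $c$. ∎

The next lemma controls the leading cell, except when one observation from the best cell would beat every current score.

***Lemma S.3.*** *Let $N\sim\mathrm{Poi}(\theta)$ be a vector. Let $\widehat v$ attain $\widehat s=\max_vN_vf_v$, and let the cell $*$ maximize $\theta_vf_v$. Then*

$$\mathrm E\{(\theta_*f_*-\theta_{\widehat v}f_{\widehat v})\mathbf 1(f_*\le\widehat s)\}\le C\psi(\theta/16).$$

*Proof.* Only the event $\widehat v\ne*$ contributes. Put $Z=2N-\theta$ and $W=16L$, where $L\sim\mathrm{Poi}(\theta/16)$.

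Suppose first that $N_*\ge\theta_*/2$. Then $Z_*\ge0$. Since $N_{\widehat v}f_{\widehat v}\ge N_*f_*$,

$$\theta_*f_*-\theta_{\widehat v}f_{\widehat v}\le Z_{\widehat v}f_{\widehat v}-Z_*f_*\le\int_0^\infty\mathbf 1\Big(Z_*f_*\le t<\max_{v\ne*}Z_vf_v\Big)dt.$$

By Lemma S.2 and independence,

$$\Pr\Big(\max_{v\ne*}Z_vf_v>t\Big)\le C\min\Big\{1,\sum_{v\ne*}\Pr(W_vf_v>t)\Big\}\le 2C\Pr\Big(\max_{v\ne*}W_vf_v>t\Big).$$

Also $\Pr(Z_*f_*\le t)\le C\Pr(W_*f_*\le t)$. Multiply these bounds and integrate over $t$. By (S.4), this case contributes at most

$$C\,\mathrm E\Big(\max_{v\ne*}W_vf_v-W_*f_*\Big)_+=16C\psi(\theta/16).$$

Suppose next that $N_*<\theta_*/2$. On $\{\widehat v\ne*,\,f_*\le\widehat s\}$, the loss is at most $\theta_*\max_{v\ne*}N_vf_v$. The vector $N$ is distributed as a sum of sixteen independent copies of $L$. By independence and (S.4), this case contributes at most

$$\theta_*e^{-\theta_*/8}\cdot16\,\mathrm E\max_{v\ne*}L_vf_v\le16\theta_*e^{-\theta_*/16}\psi(\theta/16)\le256\,\psi(\theta/16).\qquad∎$$

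***Lemma S.4.*** *For every $N'$, the mixture chosen in Section 3.1 satisfies*

$$\max_{a\in\mathcal A}\mathrm E\mathcal L(u,\tau;a)\le C(n+|N'|)\Gamma_n.$$

*Proof.* The cost is affine in $a$, and $\mathcal A$ is compact and convex. By the minimax theorem, it suffices to find a default of this cost for each fixed $a$. We may take $a_v=0$ whenever $N'_v\ge1$, since those coordinates do not enter (6).

Put $b=N'/2+a$, let $L\sim\mathrm{Poi}(b)$, and set $J_u=\max_{v\ne u}\widetilde f_v\mathbf 1(L_v\ge1)$. At each $x$, for any $u$,

$$\min_{\tau\ge0}\Big\{\tau+\sum_{v\ne u}a_v(\widetilde f_v-\tau)_+\Big\}=\int_0^\infty\min\Big\{1,\sum_{v\ne u}a_v\mathbf 1(\widetilde f_v>t)\Big\}dt\le2\,\mathrm EJ_u. \tag{S.6}$$

We use the least minimizing $\tau$. To choose $u$, let $w$ maximize $b_vf_v$.

If $N'_w\ge1$, take $u=\varnothing$. The variable $L_wf_w$ has mean $s'/2$ and is independent of $J_\varnothing$. Moreover, $J_\varnothing$ is either zero or greater than $s'$. By (S.4) and Jensen's inequality,

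$$\psi(b)\ge\mathrm E(J_\varnothing-s'/2)_+\ge\mathrm EJ_\varnothing/2.$$

The integrand in (6) is then at most $4\psi(b)$.

If $N'_w=0$, take $u=w$. Now $b_w\le1$, so (S.4) gives $\psi(b)\ge e^{-1}\max(s'/2,\mathrm EJ_w)$. The integrand is at most $s'+2\mathrm EJ_w\le4e\,\psi(b)$.

The total cost is at most $4eG(b)$, and Lemma S.1 completes the proof. ∎

*Completion of the proof.* Fix $\pi$ and put $\theta=n\pi/2$. At $x$, a prediction $v$ has scaled regret $\theta_*f_*-\theta_vf_v\ge0$. Its integral over $x$ is $n/2$ times the excess risk.

The rule uses two conditioning events. The event $T\le n$ has probability at least $1/2$. So does the event $F=\{N'_{\widehat v}\ge N_{\widehat v}/2\}$, given $N$. At the cost of a factor of four, we may therefore drop both conditionings and bound the expected regret on $F$.

Under the unconditioned law, $N'$ and $N''=N-N'$ are independent $\mathrm{Poi}(\theta/2)$ vectors. The default is independent of $N''$ given $N'$. This joint law does not depend on $x$.

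On $F$, the regret is at most $U_1+U_2+U_3$, where

$$\begin{aligned}U_1&=(\theta_*f_*-\theta_{\widehat v}f_{\widehat v})\mathbf 1(f_*\le\widehat s),\\ U_2&=\theta_*f_*\mathbf 1(f_*>\widehat s,\ u\ne*),\\ U_3&=\theta_{\widehat v}f_{\widehat v}\mathbf 1\{u\ne\varnothing,\ N'_{\widehat v}\ge\max(1,N''_{\widehat v})\}.\end{aligned}$$

Lemma S.3 bounds $\mathrm EU_1$.

For $U_2$, the event $f_*>\widehat s$ implies both $f_*>s'$ and $N''_*=0$. Put $a_v=\theta_ve^{-\theta_v/2}$. Then $a\in\mathcal A$, and

$$\mathrm E(U_2\mid N',u)\le\max_{v\ne u}a_v\widetilde f_v.$$

For $U_3$, use the Poisson identity $\theta_v\mathrm E\chi(N'')=2\,\mathrm E\{N''_v\chi(N''-e_v)\}$, valid for any $\chi\ge0$. It gives

$$\mathrm E(U_3\mid N',u)=2\,\mathbf 1(u\ne\varnothing)\sum_v\mathrm E\big[N''_vf_v\mathbf 1\{\widehat v(N-e_v)=v,\ N'_v\ge\max(1,N''_v-1)\}\mid N'\big].$$

On the indicated event, $N''_v\le2N'_v$, so $N''_vf_v\le2s'$. Also $\widehat v(N-e_v)=v$ implies $\widehat v(N)=v$, so at most one $v$ contributes. Hence

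$$\mathrm E(U_3\mid N',u)\le4s'\mathbf 1(u\ne\varnothing).$$

Integrating over $x$ and applying Lemmas S.1 and S.4,

$$\int\mathrm E(U_1+U_2+U_3)\,dx\le CG(\theta/16)+4\,\mathrm E\mathcal L(u,\tau;a)\le Cn\Gamma_n.$$

Dividing by $n/2$ proves the upper bound. ∎

### S.4. Proof of Theorem 2

*Lower bound.* Use the random table $\pi=\widehat q_K$, and sample from it by choosing codeword indices uniformly. With probability at least $1-n/K$, the test index differs from every training index. On that event, the test label is a fresh draw from $q$. Every rule thus has average accuracy at most $A(q)+n/K$, whereas Bayes' rule has average accuracy $\mathrm EA(\widehat q_K)$. Maximize over $q$.

*Upper bound.* We may assume $k\le n/4$, since otherwise the bound exceeds one. Fix a prior in (S.1), and write $\mathcal D$ for the training labels. Given $\mathcal D$, let $\widetilde q$ be the empirical distribution of $k$ independent draws from $\bar\pi$. Since $\mathrm EA(\widetilde q)\le\mathrm EA(\bar\pi)+\Gamma_k$, it suffices to prove

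$$\mathrm EA(\pi)\le\mathrm EA(\widetilde q)+6(k/n)^{1/4}. \tag{S.7}$$

Fix $x$ and a partition $(\mathcal C_j)$ of $\mathcal C$. Let $F(b)=\max_j\sum_{v\in\mathcal C_j}b_vf_v$. Both versions of (4) are averages of integrals of such functions.

Set $\ell=\lfloor\sqrt{kn}\rfloor$ and $\beta=\{2k/(\ell+1)\}^{1/2}$. Define

$$t=\sum_{i\le\ell}f_{y_i},\quad\rho=\sum_v\pi_vf_v,\quad s_j=\sum_{v\in\mathcal C_j}\pi_v(f_v\wedge t),\quad\sigma=\sum_v\pi_v(f_v-t)_+.$$

Let $B(\pi)$ be the indicator that $k\sum_js_j\le\beta t$. By exchangeability,

$$\mathrm E\Big(\sum_j\frac{s_j}t\,\Big|\,\pi\Big)\le2\,\mathrm E\Big(\frac{f_{y_{\ell+1}}}{t+f_{y_{\ell+1}}}\,\Big|\,\pi\Big)=\frac2{\ell+1}.$$

Markov's inequality gives $\Pr(B=0\mid\pi)\le\beta$.

Estimate each $s_j$ by its sample average $\widehat s_j$ over the last $n-\ell$ labels, and put $\varepsilon=\max_j|\widehat s_j-s_j|$. Summing variances gives $\mathrm E(\varepsilon^2\mid\pi,t)\le t\rho/(n-\ell)$. Since $\mathrm E(t\mid\pi)=\ell\rho$, we have $\mathrm E(\varepsilon\mid\pi)\le\rho\{\ell/(n-\ell)\}^{1/2}$. If $\widehat\jmath$ maximizes $\widehat s_j$, then

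$$F(\pi)\le B\,(s_{\widehat\jmath}+\sigma)+2\varepsilon+(1-B)\rho. \tag{S.8}$$

Next, condition on $\mathcal D$. Generate the $i$th draw $v^i$ from $\bar\pi$ by first drawing a fresh table $\pi^i$ from the posterior. Put $z_i=B(\pi^i)f_{v^i}$. The pairs $(v^i,z_i)$ are independent and identically distributed, and $\mathrm E(z_i\wedge t\mid\mathcal D)\le\beta t/k$. Hence $\Pr(\sum_{l\ne i}z_l>t\mid\mathcal D)\le\beta$. For every $j$,

$$kF(\widetilde q)\ge\sum_{i:v^i\in\mathcal C_j}z_i+\sum_{i:v^i\notin\mathcal C_j}(z_i-t)_+\mathbf 1\Big(\sum_{l\ne i}z_l\le t\Big).$$

This is clear if the second sum vanishes. Otherwise exactly one of its terms is nonzero. The first sum is then at most $t$, so the right side is at most that $z_i$.

Taking $j=\widehat\jmath$ and conditional expectations yields

$$\mathrm E\{F(\widetilde q)\mid\mathcal D\}\ge\mathrm E\{Bs_{\widehat\jmath}+(1-\beta)B\sigma\mid\mathcal D\}.$$

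Combining this with (S.8) and $\sigma\le\rho$,

$$\mathrm EF(\pi)-\mathrm EF(\widetilde q)\le2\Big\{\beta+\Big(\frac\ell{n-\ell}\Big)^{1/2}\Big\}\mathrm E\rho\le4\sqrt2\,\Big(\frac kn\Big)^{1/4}\mathrm E\rho.$$

Since $\int\rho\,dx=1$, this proves (S.7).

*The last assertion.* If $n\Gamma_n^{4/5}\ge1$, take $k=\lceil n\Gamma_n^{4/5}\rceil$. Lemma S.1 gives $\mathcal E_n\le(14+6\cdot2^{1/4})\Gamma_n^{1/5}$. Otherwise, $\mathcal E_n\le\Gamma_1\le14n\Gamma_n\le14\Gamma_n^{1/5}$. ∎

### S.5. Proof of Theorem 3

We may assume $\delta=(p+d)^2/n\le1$, so that $p,d\le n/4$. Let $U$ have rows $\phi(y_i)^\top$ for the first $n$ observations. From these observations compute the least squares fit $\widehat g$ and the unbiased residual covariance $\widehat\Sigma$. Let $\widehat f_v$ be the fitted normal densities.

Define the leverage $l(v)=\phi(v)^\top(U^\top U)^+\phi(v)$, with $l(v)=\infty$ if $\phi(v)$ is outside the row space of $U$. Put $l_0=\delta^{2/3}/(p+d)$ and $\mathcal C_0=\{v:l(v)\le l_0\}$.

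When a fresh label $Y$ is added to the design, its diagonal entry in the hat matrix is $l(Y)/\{1+l(Y)\}$, read as one if $l(Y)=\infty$. By exchangeability, this entry has mean at most $d/(n+1)$. Therefore

$$\mathrm E\,\pi(\mathcal C\setminus\mathcal C_0)\le2d/(nl_0)\le2\delta^{1/3}.$$

Given $U$, the Mahalanobis errors of $\widehat g(v)$, $v\in\mathcal C_0$, are all at most $\sqrt{l_0}$ times the spectral norm of one $\operatorname{rank}(U)\times p$ standard Gaussian matrix. That norm has mean at most $\sqrt d+\sqrt p$.

The Wishart distribution gives $\mathrm E\|\Sigma_*^{-1/2}\widehat\Sigma\Sigma_*^{-1/2}-I_p\|_F^2\le p(p+1)/(n-d)$. The total variation distance between the corresponding centered normal laws is at most $3/2$ times this Frobenius norm (Devroye, Mehrabian, and Reddad 2018). Hence $\varepsilon=\max_{v\in\mathcal C_0}\mathrm{TV}(\widehat f_v,f_v)$ has mean at most $C\delta^{1/3}$.

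If $\mathcal C_0$ is empty, set $\varepsilon=0$ and predict arbitrarily. Otherwise, replace each second-sample label outside $\mathcal C_0$ by a fixed element of $\mathcal C_0$. Let $\pi'$ be the law of the modified labels. Apply to them a rule that is within $1/n$ of minimax for the densities $\widehat f_v$ and tables supported on $\mathcal C_0$.

Changing the law of a test pair by $t$ in total variation changes the excess risk of any classifier by at most $2t$. The minimax value of the fitted problem is thus at most $\mathcal E_n+2\varepsilon$. The laws determined by $(\pi',\widehat f)$ and $(\pi,f)$ differ by at most $\varepsilon+\pi(\mathcal C\setminus\mathcal C_0)$. Given the first sample, the true expected excess risk is therefore at most

$$\mathcal E_n+1/n+4\varepsilon+2\pi(\mathcal C\setminus\mathcal C_0).$$

Taking expectations completes the proof. ∎

### S.6. Proofs of the Corollaries

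Both proofs use a truncation bound of the kind found in Han and Verdú (1993). Under either loss, for any nonrandom function $\tau\ge0$,

$$\mathrm EA(\widehat q_k-q)\le\Big(\frac1k\int\tau\,dx\Big)^{1/2}+\int\sum_vq_v(f_v-\tau)_+\,dx. \tag{S.9}$$

To verify it, split $f_v$ into $f_v\wedge\tau$ and $(f_v-\tau)_+$. For the first part, bound the maximum in (4) by a Euclidean norm. Its expectation is at most $(\tau\sum_vq_vf_v/k)^{1/2}$, and the Cauchy–Schwarz inequality bounds the integral. For the second part, drop $-q$ and bound the maximum by the sum.

The left side of (S.9) bounds $\gamma_k(q)$, by subadditivity. It also bounds the expected excess risk of the empirical plug-in rule $\widehat h$, because

$$A(q)-\mathrm E\langle r(\widehat h),q\rangle\le\mathrm E\langle r(\widehat h),\widehat q_k-q\rangle\le\mathrm EA(\widehat q_k-q).$$

*Proof of Corollary 1.* As in (S.6), the pointwise minimum of $\tau+n\sum_v\pi_v(f_v-\tau)_+$ is at most $2\,\mathrm E\max_{i\le n}f_{y_i}$. Its integral is at most $2n\mathsf S_n$. By (S.9), the plug-in rule has expected excess risk at most $(2\mathsf S_n)^{1/2}+2\mathsf S_n\le4\mathsf S_n^{1/2}$.

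For the lower bound, let $v^1,\dots,v^n$ attain $\mathsf S_n$. Take disjoint decoding regions $O_i$ whose success probabilities $t_i=\int_{O_i}f_{v^i}$ average to $\mathsf S_n$. Let $w^i$ be a neighbor of $v^i$ from Assumption 1. Let $b$ be the indicator vector of the set of all these cells. At least one of $v^i,w^i$ differs from any given cell, so Lemma S.1 and (S.4) give

$$16n\Gamma_n\ge G(b)\ge c\sum_i\int_{O_i}\min(f_{v^i},f_{w^i})\,dx.$$

Put $\beta(t)=\Phi\{\Phi^{-1}(t)-D\}$. This function is convex and at most $t$. By the Neyman–Pearson lemma, a set of probability $t$ under $f_{v^i}$ has probability at least $\beta(t)$ under $f_{w^i}$. Splitting $O_i$ according to which density is smaller shows that the $i$th integral is at least $\beta(t_i/2)$. Jensen's inequality and Theorem 1 give the stated lower bound.

It remains to bound $\mathsf S_n$. For $r^2=\kappa/2$, we have $\mathcal N(r)\ge e^{\kappa/2}$. Hence there are at least $e^{\kappa/2}$ means at mutual distances greater than $r$. If $n\le e^{\kappa/16}$, nearest-mean decoding of $n$ of them has error at most $ne^{-r^2/8}=ne^{-\kappa/16}$. For larger $n$ the claimed lower bound is negative.

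Conversely, for any $r$, let $\bar f$ be the average of the normal densities centered at a minimal $r$-cover. Then $\int f_v^2/\bar f\le\mathcal N(r)e^{r^2}$ for every $v$. By the Cauchy–Schwarz inequality,

$$\int\max_if_{v^i}\,dx\le\Big(\sum_i\int f_{v^i}^2/\bar f\,dx\Big)^{1/2}\le\{n\mathcal N(r)e^{r^2}\}^{1/2}.$$

Take the infimum over $r$. ∎

*Proof of Corollary 2.* Let $q$ be uniform and $\bar f=\sum_vq_vf_v$. Under every $f_v$, the variable $\log\{f_v(X)/\bar f(X)\}$ is distributed as a sum $\Lambda$ of $M$ independent copies of $\iota$.

Bayes' rule for $q$ classifies each response separately and has the same risk in every cell. Thus $\Gamma_1=R^*(q)$. This equals $1-\{1-\Phi(-\Delta/2)\}^M$ under joint loss and $\Phi(-\Delta/2)$ under Hamming loss.

Draw $K=nM$ codewords from $q$. Following Shannon (1957), select a codeword whose ratio $f_v(X)/\bar f(X)$ exceeds $KM$. Given $X$, this ratio has mean one for each codeword that was not sent. The probability that any such codeword passes the threshold is therefore at most $1/M$. Under either loss,

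$$\mathrm ER^*(\widehat q_K)\le\Pr\{\Lambda\le\log(nM^2)\}+1/M.$$

Theorem 2 and (S.1) now give

$$R^*(q)-\Pr\{\Lambda\le\log(nM^2)\}-2/M\ \le\ \mathcal E_n\ \le\ R^*(q). \tag{S.10}$$

Next take $k=\lceil n/M\rceil$ and $\tau=k\bar f/M$ in (S.9), applied to an arbitrary table. Theorem 2 gives

$$\mathcal E_n\le\Pr\{\Lambda>\log(n/M^2)\}+M^{-1/2}+6(1/M+1/n)^{1/4}. \tag{S.11}$$

For fixed $\Delta$, part (i) follows from (S.10), (S.11) and the central limit theorem. Inequality (S.11) is needed only when $z>-\infty$, in which case $n\to\infty$.

If $\Delta\to\infty$, then $\iota\le\log2$ and $\mathrm E\iota\to\log2$. Hence $\Lambda/M\to\log2$ in probability, and part (ii) follows from (S.10). ∎
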